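\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
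\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\textbf{A Short Convergence Proof for Robust PCA by Manifold Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust PCA asks for a low-rank matrix of which a few entries have been changed arbitrarily. Zhang and Yang proved that thresholded gradient descent on the manifold of rank-$r$ matrices finds it at a local linear rate that does not depend on the condition number. This note gives a short, self-contained proof of their theorem, for both of their retractions. The longest part of the original argument shows that the error made by thresholding is small. We show that this part can be omitted. It is enough that the error is sparse and bounded, because the tangent projection in the algorithm shrinks every sparse matrix. The proof also gives a better rate and allows the thresholding level to be any fixed multiple, greater than one, of the corruption level.
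\end{abstract}

\section{Introduction}

Data such as surveillance videos are often well described by a low-rank matrix, apart from a small number of entries that are badly wrong. Robust PCA models this by an observation $\bY=\bL^*+\bS^*\in\reals^{n_1\times n_2}$, where $\bL^*$ has rank $r$ and $\bS^*$ is sparse with entries of arbitrary size. The task is to compute $\bL^*$ from $\bY$.

The first recovery guarantees were obtained for a convex relaxation \cite{CLMW,CSPW,HKZ}, and cheaper nonconvex methods followed. The work \cite{NNSAJ} alternates between a low-rank and a sparse projection. The work \cite{YPCC} runs gradient descent on two factors of the unknown matrix, discarding the residuals that are large in both their row and their column. Its iteration bound is proportional to the condition number $\kappa$ of $\bL^*$. Zhang and Yang \cite{ZY} combined the same thresholding with gradient descent on the manifold of rank-$r$ matrices, and their main theorem gives a local linear rate free of $\kappa$. Such rates were later proved for accelerated alternating projections \cite{CCW} and for scaled gradient descent \cite{TMC}. More recent local analyses treat other formulations of the problem \cite{GLM,LLSWZ}. We know of no proof of the theorem of \cite{ZY} other than that of its authors.

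At an iterate $\bL$, the ideal gradient would be $\bL-\bL^*$, and the thresholded residual differs from it by an error $\bD$. The proof in \cite{ZY} rests on the estimate $\|\bD\|_F\le C_1\|\bL-\bL^*\|_F$ with $C_1<1/2$. To obtain it, one passes to the tangent space at $\bL^*$, bounds the curvature of the manifold there, and estimates tangent vectors on sparse sets of entries.

The contribution of this note is a proof that needs no such estimate. The update depends on $\bD$ only through its projection onto the tangent space at $\bL$. Since $\bD$ is sparse, it is nearly orthogonal to the singular vectors of $\bL^*$, and hence to the nearby singular vectors of $\bL$. Its projection is therefore small whether or not $\bD$ is. What remains is a crude bound on $\bD$, which comes from counting and involves neither rank nor incoherence.

Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:theory} states the theorem and a stronger form of it, and compares the argument with earlier ones. Section~\ref{sec:conclusion} concludes, and the Appendix contains the complete proofs.

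\section{Algorithm}\label{sec:alg}

\subsection{The manifold of low-rank matrices}

We write $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_r$ for the $r$-th largest singular value. Let $\calM$ be the set of $n_1\times n_2$ matrices of rank $r$. Given $\bL\in\calM$ with compact SVD $\bU\bSigma\bV^T$, complete $\bU$ and $\bV$ to orthogonal matrices $[\bU,\bU_\perp]$ and $[\bV,\bV_\perp]$. The tangent space at $\bL$ consists of the matrices $\bd$ with $\bU_\perp^T\bd\bV_\perp=0$. The orthogonal projection $P_{\bL}$ onto it erases the lower right block in these bases, so
\begin{equation}\label{eq:proj}
\|\bX-P_{\bL}\bX\|_F=\|\bU_\perp^T\bX\bV_\perp\|_F,\qquad
\|P_{\bL}\bX\|_F^2\le\|\bU^T\bX\|_F^2+\|\bX\bV\|_F^2 .
\end{equation}

Two retractions are used to return from $\bL+\bd$ to $\calM$; see \cite{AO}. The \emph{projective} retraction $R^{(1)}_{\bL}(\bd)$ is a best rank-$r$ approximation of $\bL+\bd$ in the Frobenius norm. The \emph{orthographic} retraction is
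\[
R^{(2)}_{\bL}(\bd)=(\bL+\bd)\bV[\bU^T(\bL+\bd)\bV]^{-1}\bU^T(\bL+\bd).
\]
In the bases above,
\begin{equation}\label{eq:blocks}
\bL+\bd=\begin{pmatrix}\bA&\bB\\ \bC&0\end{pmatrix},\qquad
R^{(2)}_{\bL}(\bd)=\begin{pmatrix}\bA&\bB\\ \bC&\bC\bA^{-1}\bB\end{pmatrix},
\end{equation}
where $\bA=\bSigma+\bU^T\bd\bV$, and $\bB$ and $\bC$ are the off-diagonal blocks of $\bd$. If $\bA$ is invertible, then $\bL+\bd$ has rank at least $r$, and both retractions exist and have rank exactly $r$.

\subsection{Thresholded gradient descent}

Let $\calS_t$ be the set of matrices with at most $tn_2$ nonzero entries in every row and at most $tn_1$ in every column. Fix $\gamma\in(0,1)$. Given a matrix $\bX$, mark the $\lfloor\gamma n_2\rfloor$ entries of largest magnitude in each row and the $\lfloor\gamma n_1\rfloor$ entries of largest magnitude in each column, resolving ties in any way. The matrix $F(\bX)$ is obtained by deleting, that is, setting to zero, the entries marked twice. We use only two properties of this rule.
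\begin{description}
\item[(F1)] At most $\gamma n_2$ entries of any row and $\gamma n_1$ entries of any column are deleted.
\item[(F2)] If $\bX_{ij}$ is kept, then at least $\gamma n_2$ entries of row $i$, or at least $\gamma n_1$ entries of column $j$, have magnitude at least $|\bX_{ij}|$. The entry itself is counted.
\end{description}
Both also hold if an entry is deleted when its magnitude strictly exceeds the $\lceil\gamma n_2\rceil$-th largest in its row and the $\lceil\gamma n_1\rceil$-th largest in its column. Either reading of the percentile rule in \cite{ZY} is thus covered.

The two algorithms of \cite{ZY} start from $\bL^{(0)}\in\calM$ and, with a step size $\eta>0$, iterate
\begin{equation}\label{eq:iter}
\bL^{(k+1)}=R_{\bL^{(k)}}\big(-\eta P_{\bL^{(k)}}F(\bL^{(k)}-\bY)\big),\qquad R=R^{(1)}\text{ or }R^{(2)}.
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

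The assumptions on $\bY=\bL^*+\bS^*$ are those of \cite{ZY}.
\begin{enumerate}
\item The corruption is spread out: $\bS^*\in\calS_{\gamma^*}$.
\item The matrix $\bL^*\in\calM$ is incoherent: in its compact SVD $\bU^*\bSigma^*\bV^{*T}$, the rows of $\bU^*$ have norm at most $\sqrt{\mu r/n_1}$ and the rows of $\bV^*$ have norm at most $\sqrt{\mu r/n_2}$.
\end{enumerate}
The following is Theorem 1 of \cite{ZY}, with an explicit value for the bound $\eta_0$ whose existence is asserted there.\footnote{Numbers of statements in \cite{ZY} refer to the arXiv preprint. Its Theorem 1 is headed ``partially-observed case'', but the statement and the proof concern fully observed data.}

\begin{thm}[Convergence rate, Zhang and Yang]\label{thm:main}
Let $\|\bL^{(0)}-\bL^*\|_F\le a\sigma_r(\bL^*)$ with $a\le1/2$, let $\gamma>2\gamma^*$, and assume
\[
C_1=\sqrt{4(\gamma+2\gamma^*)\mu r+4\frac{\gamma^*}{\gamma-\gamma^*}+a^2}<\frac12 .
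\]
Put $\eta_0=(1-2C_1)/4$. For either retraction, all $0<\eta\le\eta_0$ and all $k\ge0$,
\[
\|\bL^{(k)}-\bL^*\|_F\le\Big(1-\frac{1-2C_1}{8}\eta\Big)^k\|\bL^{(0)}-\bL^*\|_F .
\]
\end{thm}

Our argument proves a stronger statement. For $\gamma>\gamma^*$, define
\[
\alpha=\sqrt{(\gamma+\gamma^*)\mu r},\qquad
\beta=\sqrt{\frac{2\gamma^*}{\gamma-\gamma^*}},\qquad
\rho=\sqrt{a^2+2(a+\alpha)^2(1+\beta)^2}.
\]

\begin{thm}[Convergence rate, general thresholding level]\label{thm:general}
Let $\|\bL^{(0)}-\bL^*\|_F\le a\sigma_r(\bL^*)$ with $a\le1/2$, let $\gamma>\gamma^*$, and assume $\rho<1$. For either retraction and all $0<\eta\le(1-\rho)/4$, the iterates \eqref{eq:iter} are well defined and satisfy
\[
\|\bL^{(k)}-\bL^*\|_F\le\Big(1-\frac{1-\rho}{3}\eta\Big)^k\|\bL^{(0)}-\bL^*\|_F .
\]
\end{thm}

Theorem~\ref{thm:main} follows, even with $3$ in place of $8$, because its hypothesis implies $\rho\le2C_1$.

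\begin{rem}
The condition $C_1<1/2$ forces $\gamma>17\gamma^*$. Theorem~\ref{thm:general} does not need $\beta$ to be small, so it admits any fixed ratio $\gamma/\gamma^*>1$ once $a$ and $\gamma^*\mu r$ are small enough. For $\gamma=2\gamma^*>0$, it suffices that $a+\sqrt{3\gamma^*\mu r}\le1/4$.
\end{rem}

\begin{rem}\label{rem:step}
If $\rho\le1/4$ in Theorem~\ref{thm:general}, then every $\eta\in(0,1]$ is allowed, with contraction factor $1-\eta/2$. This contains Remark 1 of \cite{ZY}, which gives $\eta_0=1/8$ when $\gamma=65\gamma^*$ and both $a$ and $\gamma^*\mu r$ are small.
\end{rem}

\subsection{Comparison with previous works}

Write $\bE=\bL-\bL^*$ and $\bD=\bE-F(\bL-\bY)$. The proof differs from that of \cite{ZY} in three respects; see also Table~\ref{tab:compare}.
\begin{enumerate}
\item \textbf{Thresholding.} Lemma 1 of \cite{ZY} combines a count of large entries with curvature and incoherence estimates to show that $\bD$ is small. Our Lemma~\ref{lem:threshold} stops after the count, and holds for every matrix $\bE$.
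\item \textbf{Geometry.} Lemma 2 of \cite{ZY} uses a Schur complement to compare $\bE$ with the tangent spaces at both $\bL$ and $\bL^*$. We never use the tangent space at $\bL^*$. The two facts we need at $\bL$ come from the single one-line bound \eqref{eq:angle}.
\item \textbf{Descent.} The proof in \cite{ZY} expands a squared distance, bounds an inner product from below, and converts back to distances. Here the error after the tangent step is a convex combination of $\bE$ and a matrix of smaller norm, so the triangle inequality suffices.
\end{enumerate}

\begin{table}[htbp]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Bound on $\|\bD\|_F/\|\bE\|_F$ & Tangent spaces & $\gamma/\gamma^*$ & Rate\\
\midrule
\cite{ZY} & $C_1<1/2$ & at $\bL$ and $\bL^*$ & $>17$ & $1-(1-2C_1)\eta/8$\\
This note & $1+\beta$ & at $\bL$ & $>1$ & $1-(1-\rho)\eta/3$\\
\bottomrule
\end{tabular}
\caption{What the two proofs use and what they give. When $C_1<1/2$, one has $\rho\le2C_1$.}\label{tab:compare}
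\end{table}

Several ingredients are known, and we prove them again only to be self-contained. The thresholding rule is due to \cite{YPCC}, and the count in Lemma~\ref{lem:threshold} is the one used in \cite{YPCC,ZY}. The retraction estimate \eqref{eq:retraction} is the argument of \cite[Lemma 3]{ZY}. Inequality \eqref{eq:angle} is an elementary case of Wedin's $\sin\Theta$ theorem \cite{Wedin}. It appears, together with Lemma~\ref{lem:tangent}(a), in the analysis of Riemannian methods for matrix sensing in \cite[Section 4]{WCCL}. The near-orthogonality of sparse matrices to the tangent space at an incoherent matrix underlies \cite{CSPW,HKZ}.

The sparsity of the thresholding error is also exploited, for other algorithms, in \cite{YPCC,CCW,TMC}. The closest of these is \cite{CCW}, where a sparse error is likewise projected onto the current tangent space. All three must keep the iterates incoherent, by an extra projection or trimming step \cite{YPCC,CCW} or by a second induction on row norms \cite{TMC}. Lemma~\ref{lem:tangent}(b) holds at every rank-$r$ matrix near $\bL^*$, incoherent or not, so our induction tracks only $\|\bL-\bL^*\|_F$.

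\section{Conclusion}\label{sec:conclusion}

The linear convergence of the algorithms of \cite{ZY} has a simple cause: thresholding leaves a sparse error of bounded size, and the tangent projection shrinks it. The argument is local and accepts every starting point that the original theorem accepts. In particular, it can be combined with the spectral initialization of \cite{YPCC} exactly as in \cite{ZY}. The separate results of \cite{ZY} on missing entries and on Gaussian noise are not treated here.

\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{thm:general}}

Let $\bL\in\calM$, put $\bE=\bL-\bL^*$ and $e=\|\bE\|_F$, and assume $e\le a\sigma_r(\bL^*)$. Let $\bd=-\eta P_{\bL}F(\bL-\bY)$. By induction, we only have to show that $\bL^+=R_{\bL}(\bd)$ exists in $\calM$ and that
\begin{equation}\label{eq:goal}
\|\bL^+-\bL^*\|_F\le\Big(1-\frac{1-\rho}{3}\eta\Big)e .
\end{equation}
We use two lemmas, proved in Part C.

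\begin{lem}\label{lem:threshold}
The matrix $\bD=\bE-F(\bE-\bS^*)$ lies in $\calS_{\gamma+\gamma^*}$, and $\|\bD\|_F\le(1+\beta)e$.
\end{lem}

\begin{lem}\label{lem:tangent}
(a) $\|\bE-P_{\bL}\bE\|_F\le ae$.

\noindent(b) $\|P_{\bL}\bD\|_F\le\sqrt2\,(a+\alpha)\|\bD\|_F$ for every $\bD\in\calS_{\gamma+\gamma^*}$.
\end{lem}

Since $F(\bL-\bY)=F(\bE-\bS^*)=\bE-\bD$, we have
\[
\bd=\eta(\bH-\bE),\qquad\text{where }\bH=(\bE-P_{\bL}\bE)+P_{\bL}\bD .
\]
The two terms of $\bH$ are orthogonal, so the lemmas give $\|\bH\|_F\le\rho e$. As $\eta\le1$,
\begin{equation}\label{eq:step}
\|\bL+\bd-\bL^*\|_F=\|(1-\eta)\bE+\eta\bH\|_F\le\big(1-(1-\rho)\eta\big)e .
\end{equation}

It remains to account for the retraction. We have $\|\bd\|_F\le(1+\rho)\eta e$, which is at most $2\eta e$ and also at most $(1-\rho^2)e/4\le e/4$. If $e=0$, then $\bd=0$ and $\bL^+=\bL^*$. Otherwise, since $\sigma_r(\bL^*)\ge2e$, the block $\bA$ in \eqref{eq:blocks} satisfies
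\[
\sigma_r(\bA)\ge\sigma_r(\bL)-\|\bd\|_F\ge\sigma_r(\bL^*)-e-\|\bd\|_F\ge\tfrac34e>0 .
\]
So both retractions exist in $\calM$. By definition the projective one is at least as close to $\bL+\bd$ as the orthographic one. In both cases, therefore,
\begin{equation}\label{eq:retraction}
\|\bL^+-(\bL+\bd)\|_F\le\|\bC\bA^{-1}\bB\|_F\le\frac{\|\bB\|_F\|\bC\|_F}{\sigma_r(\bA)}\le\frac{\|\bd\|_F^2}{2\sigma_r(\bA)} .
\end{equation}
The right side is at most $\frac83\eta^2e\le\frac23(1-\rho)\eta e$. Adding this to \eqref{eq:step} gives \eqref{eq:goal}. \qed

\subsection*{B. Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:step}}

Put $s=a^2+4\alpha^2$, so that $s+2\beta^2\le C_1^2<1/4$. The Cauchy--Schwarz inequality gives $(a+\alpha)^2\le\frac54s$ and $(1+\beta)^2\le\frac98(1+8\beta^2)$. Using $8s\le2$, we obtain
\[
\rho^2\le a^2+\tfrac{45}{16}(s+8s\beta^2)\le a^2+3(s+2\beta^2)\le4C_1^2 .
\]
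Thus $1-\rho\ge1-2C_1>0$, and Theorem~\ref{thm:general} implies Theorem~\ref{thm:main}. \qed

\medskip
For Remark~\ref{rem:step}, repeat Part A with $\rho\le1/4$ and $\eta\le1$. From $3a^2\le\rho^2$ we get $a\le1/6$. Hence $\|\bd\|_F\le\frac54\eta e$ and $\sigma_r(\bA)\ge6e-e-\frac54e=\frac{15}{4}e$. The bounds \eqref{eq:step} and \eqref{eq:retraction} then add up to at most $(1-\frac34\eta+\frac5{24}\eta^2)e\le(1-\eta/2)e$. \qed

\subsection*{C. Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Let $\bG=F(\bE-\bS^*)$, let $\Omega$ be the set of deleted positions, and let $\Omega^*$ be the support of $\bS^*$. Write $\bX_\Gamma$ for the matrix equal to $\bX$ on $\Gamma$ and zero elsewhere. Since $\bG=0$ on $\Omega$ and $\bG=\bE$ outside $\Omega\cup\Omega^*$,
\[
\bD=\bE_{\Omega\cup\Omega^*}-\bG_{\Omega^*}.
\]
By (F1), $\bD\in\calS_{\gamma+\gamma^*}$. The first term has norm at most $e$, so it remains to show $\|\bG_{\Omega^*}\|_F\le\beta e$.

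Let $(i,j)\notin\Omega$. Apply (F2) to $\bE-\bS^*$ and discard the positions in $\Omega^*$. This leaves at least $(\gamma-\gamma^*)n_2$ entries in row $i$ of $\bE$, or at least $(\gamma-\gamma^*)n_1$ entries in column $j$ of $\bE$, of magnitude at least $|\bG_{ij}|$. Hence
\[
\bG_{ij}^2\le\frac{1}{\gamma-\gamma^*}\Big(\frac{\|\bE_{i,\cdot}\|^2}{n_2}+\frac{\|\bE_{\cdot,j}\|^2}{n_1}\Big),
\]
and this is trivially true on $\Omega$ as well. Sum over $(i,j)\in\Omega^*$. Each $i$ occurs at most $\gamma^*n_2$ times and each $j$ at most $\gamma^*n_1$ times, so $\|\bG_{\Omega^*}\|_F^2\le\beta^2e^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Since $\bU^*=\bL^*\bV^*(\bSigma^*)^{-1}$ and $\bU_\perp^T\bL=0$,
\begin{equation}\label{eq:angle}
\|\bU_\perp^T\bU^*\|=\|\bU_\perp^T\bE\bV^*(\bSigma^*)^{-1}\|\le a .
\end{equation}

(a) The columns of $\bE\bV_\perp=-\bL^*\bV_\perp$ lie in the range of $\bU^*$. Therefore $\bU_\perp^T\bE\bV_\perp=(\bU_\perp^T\bU^*)\,\bU^{*T}\bE\bV_\perp$, and the claim follows from \eqref{eq:proj} and \eqref{eq:angle}.

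(b) Write $\bU=\bU^*\bM+\bW$ with $\bM=\bU^{*T}\bU$, so that $\|\bM\|\le1$. Because $\bM$ is square, the matrices
\[
\bW^T\bW=\bI-\bM^T\bM\qquad\text{and}\qquad(\bU_\perp^T\bU^*)^T(\bU_\perp^T\bU^*)=\bI-\bM\bM^T
\]
have the same eigenvalues. Thus $\|\bW\|\le a$ by \eqref{eq:angle}. A column $\bx$ of $\bD$ has at most $(\gamma+\gamma^*)n_1$ nonzero entries, so incoherence and the Cauchy--Schwarz inequality give
\[
\|\bU^T\bx\|\le\|\bU^{*T}\bx\|+a\|\bx\|\le\sqrt{\frac{\mu r}{n_1}}\sum_i|x_i|+a\|\bx\|\le(\alpha+a)\|\bx\| .
\]
Hence $\|\bU^T\bD\|_F\le(a+\alpha)\|\bD\|_F$. Transposing all matrices gives the same bound for $\|\bD\bV\|_F$, and \eqref{eq:proj} completes the proof.
\end{proof}

\end{document}
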